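# Distinct features are scarce, provably

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laakom et al. bound the generalization error of a neural network by a decreasing function of the diversity of its hidden features, and ask when width and depth increase this diversity. We determine, up to universal constants, all the diversities that the layers of a norm-bounded ReLU network can have simultaneously on the unit sphere of $\mathbb R^D$. With $D+k$ units in the first layer, $1\le k\le D$, the largest diversity has order $k^2/D^3$ in that layer and $(1+k/\log(eD/k))/D^2$ in any later layer. The later layers must share this amount. We then show that requiring a constant fraction of any attainable diversities leaves a minimax error of order at least $N^{-1/2}$ in high dimension, with a constant independent of depth. We also treat classification and arbitrary input sets, and find the exact ceiling for bounded monotone activations when $k$ is odd.

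## 1 Introduction

A neural network computes a sequence of feature vectors and predicts linearly from the last one. With $P$ hidden layers and activation $\rho$, it has the form
$$
\Phi^0(x)=x,\qquad \Phi^p(x)=\rho\big(W^p\Phi^{p-1}(x)\big),\qquad f(x)=v^T\Phi^P(x).
$$
Penalizing redundancy among the features reduces overfitting in experiments [3, 13]. To explain this, Laakom, Raitoharju, Iosifidis and Gabbouj [12] measure the diversity of a feature vector $h\in\mathbb R^n$ by
$$
\operatorname{div}(h)=\frac1{2n(n-1)}\sum_{i\ne j}(h_i-h_j)^2 .
$$
They assume that $\operatorname{div}(\Phi^p(x))\ge d_p^2$ for every input, and derive generalization bounds that decrease with each $d_p$. For one hidden layer of $M$ units with activations in $[0,B]$, diversity enters by multiplying a bound on $f^2$ by
$$
1-\frac{M-1}{M}\,\frac{d_1^2}{B^2}. \tag{1}
$$
For deep networks, their Theorem 4 subtracts a diversity term at every layer.

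How far these results can be taken depends on two questions. The first is how large the $d_p$ can be. This is the extremal form of Open Problem 1 of [12], which asks when more parameters or more depth give more diversity. The second is whether a better analysis could turn the same assumption into a much larger gain, such as a fixed factor per layer.

**Our contributions:** We answer both questions for ReLU networks.

- Theorem 1 characterizes the attainable sequences $(d_1,\dots,d_P)$ up to universal constants, for all widths, depths and input dimensions. A second hidden layer can raise the largest diversity by a factor of order $D$. The gain is unbounded exactly when the first layer has width $(1+o(1))D$, and further layers add nothing in order of magnitude.
- Theorem 2 shows that the statistical gains of the layers do not compound. Its lower bound holds for every learning algorithm and does not depend on depth.
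- Theorems 3 and 4 extend the analysis to the hinge loss and to arbitrary input sets, including training sets. Theorem 5 shows that no continuous monotone activation brings (1) below $1-(M-D+1)/(4M)$ on the sphere. This value is sharp when $M-D$ is odd and positive.

**Outline of the paper:** Section 2 fixes notation and recalls three known results. Section 3 proves the characterization and the lower bound. Section 4 contains the extensions, and Section 5 discusses what remains open.

## 2 Preliminaries

The letters $c,C$ denote positive universal constants that may change between occurrences. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\bar h$ is the mean of the coordinates of $h$. For $h\in\mathbb R^n$, put
$$
V(h)=\min_t\sum_i(h_i-t)^2=\|h\|^2-n\bar h^2,\qquad\text{so that}\qquad \operatorname{div}(h)=\frac{V(h)}{n-1}.
$$
The function $V$ is convex and is unchanged by $h\mapsto t\mathbf 1-h$. It is also superadditive: $V(h)$ is at least the sum of its values on disjoint groups of coordinates.

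For a loss $l$ and a distribution $\mathcal Q$, the risk is $L(f)=\mathbb E_{\mathcal Q}\,l(f(x),y)$.

**Definition 1.** The minimax estimation error and the empirical Rademacher complexity of a class $\mathcal F$ are
$$
\mathcal E_N(\mathcal F)=\inf_{\hat f}\sup_{\mathcal Q}\Big[\mathbb E L(\hat f)-\inf_{f\in\mathcal F}L(f)\Big],\qquad
\mathcal R_N(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\sigma_if(x_i).
$$
Here $\hat f$ is any predictor computed from $N$ independent samples, and need not belong to $\mathcal F$. The $\sigma_i$ are independent uniform signs.

We use the following published results.

**Lemma 1** ([6, 10]; see [4, Theorem 1.1]). *For $1\le r<n$, there is a subspace of $\mathbb R^n$ of codimension at most $r$ on which $\|z\|_1\ge c\sqrt{r/\log(en/r)}\,\|z\|$.*

**Lemma 2** ([7, Theorem 1]). *Consider ReLU networks with $P+1$ weight matrices whose Frobenius norms have fixed bounds with product $1$. On inputs of norm at most $1$, this class has $\mathcal R_N\le C\sqrt{P/N}$.*

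**Lemma 3** (Gale [5]). *For $j\ge1$, there are $2j+D-1$ points on $S^{D-1}$ such that every open hemisphere contains at least $j$ of them.*

We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For two laws on $\{-1,1\}$ with means $a$ and $b$, comparison with the $\chi^2$ divergence gives
$$
\mathrm{KL}\le (a-b)^2/(1-b^2). \tag{2}
$$

The hypothesis of [12], for an input set $\mathcal X$ and a *profile* $d=(d_1,\dots,d_P)\in[0,\infty)^P$, is the following.

**Assumption 1.** $\operatorname{div}(\Phi^p(x))\ge d_p^2$ for all $x\in\mathcal X$ and $1\le p\le P$.

At $x=0$ all first-layer units agree, so the assumption cannot hold on a whole ball with $d_1>0$. We therefore use normalized inputs.

## 3 Distinct features are scarce

Since ReLU is homogeneous, any positive norm bounds can be rescaled to those below. The setting is as follows.

- The activation is $\rho(t)=t_+$ and, as in [12], there are no biases.
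- The input set is $\mathcal X=S^{D-1}$, with $D\ge2$. Labels lie in $[-1,1]$, and $l(t,y)=\frac12(t-y)^2$.
- The widths are $M_1,\dots,M_P\ge2$. We write $M=M_1$, $W=W^1$ and $k=M-D$.
- The rows $w_m$ of $W$ satisfy $\|w_m\|\le1$.
- For $2\le p\le P+1$, the entries of $W^p$ have absolute value at most $1/M_{p-1}$, where $W^{P+1}=v^T$.
- $\mathcal F(d)$ is the class of functions computed by such networks that satisfy Assumption 1. The profile $d$ is *attainable* if $\mathcal F(d)$ is nonempty.

Entrywise bounds are the ones used in the proofs of [12]. Our upper bounds need only the weaker condition that each row of $W^p$ has norm at most $M_{p-1}^{-1/2}$. The results thus hold under either convention. In both cases all activations lie in $[0,1]$, and $|f|\le1$.

Let $K=\{x:w_m^Tx\le1\text{ for all }m\}$. If $K$ is unbounded, some unit vector has $w_m^Tx\le 0$ for all $m$, and every hidden layer vanishes there. This always happens when $M\le D$, in which case only $d=0$ is attainable. For the rest of this section let $k\ge1$, and define
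$$
\kappa=1+\frac{k}{\log(eM/k)},\qquad \alpha=\frac{k}{M\sqrt D},\qquad \beta=\sqrt{\frac{\kappa}{MD}},
$$
$$
G(d)=\Big(\sum_{p=2}^Pd_p^2\Big)^{1/2}+\sum_{p=2}^P\frac{d_p}{\sqrt{M_p}} .
$$

We will show that attainability is equivalent, up to constants, to $d_1\lesssim\alpha$ and $G(d)\lesssim\beta$. The proof has three steps. We first bound the diversity of the first layer, then that of all later layers together, and finally construct networks that meet both bounds.

The first step finds an input on which $D$ units agree and all activations are small.

**Lemma 4.** *There is a unit vector $x$ with*
$$
\operatorname{div}(\Phi^1(x))\le\frac{4k^2}{DM(M-1)} .
$$

*Proof.* We need $V((Wx)_+)\le4k^2/(MD)$. Averaging over the sphere gives a unit vector with $\|Wx\|^2\le M/D$. This suffices if $k>D$, because then $M\le 2k$. So assume that $k\le D$ and that $K$ is bounded.

We claim that $K$ has a vertex $x_0$ with $\|x_0\|^2\ge D^2/(4k)$. Put $\tau=D/(2M)$, $n_0=k/(1-\tau)$, $b=2M/n_0$ and $u_m(x)=1-w_m^Tx$. Let $x^*$ maximize
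$$
F(x)=\|x\|^2+\tau\sum_m u_m(x)\big(b-u_m(x)\big)
$$
over $K$, and let $n$ be the number of indices with $u_m(x^*)>0$. The subspace $H$ orthogonal to the other $M-n$ rows has dimension at least $n-k$.

The point $x^*$ is a local maximum of $F$ on $x^*+H$, so the Hessian of this restriction has nonpositive trace. With $\Pi$ the orthogonal projection onto $H$, this says
$$
\dim H\le\tau\sum_m\|\Pi w_m\|^2\le\tau n .
$$
Hence $n\le n_0$. Since $u(b-u)\le b^2/4$, we obtain
$$
\tau M(b-1)=F(0)\le F(x^*)\le\|x^*\|^2+\tau n_0b^2/4 .
$$
Therefore $\|x^*\|^2\ge\tau(M^2/n_0-M)=D^2/(4k)$. The norm attains its maximum over $K$ at a vertex, which proves the claim.

At $x_0$, some $D$ activations equal $1$ and the other $k$ lie in $[0,1]$. By convexity,
$$
V((Wx_0)_+)\le\max_{0\le j\le k}\frac{j(M-j)}M=\frac{kD}M .
$$
Take $x=x_0/\|x_0\|$. ∎

The second step rests on a bound for the inradius of a zonotope with $D+k$ generators.

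**Lemma 5.** *Let $A\in\mathbb R^{M\times D}$ have rows whose norms sum to at most $M$. Then*
$$
R:=\min_{\|x\|=1}\|Ax\|_1\le102\,M\beta .
$$

*Proof.* Averaging over the sphere gives $R\le M/\sqrt D$. If $k\ge D$, then $\beta^2\ge1/(4D)$ and we are done. Let $k<D$, so that $R^2\le2M$. Put $s=\lfloor R^2/512\rfloor\le M/256$. It suffices to prove
$$
s\le\frac{20k}{\log(eM/k)}, \tag{3}
$$
since then $R^2\le512(s+1)\le10240\,\kappa\le102^2M^2\beta^2$. We may assume $s\ge1$, so $A$ is injective.

At least $M/2$ rows have norm at most $2$. Among their indices choose $s$ disjoint groups of size $\lfloor M/(2s)\rfloor$. Call $u\in\mathbb R^M$ a *word* if it has exactly one entry $\pm1$ in each group and all its other entries are zero. There are $q^s$ words, where $q=2\lfloor M/(2s)\rfloor\ge M/(2s)$.

A uniformly random word satisfies $\mathbb E\|A^Tu\|^2\le4s$. Thus at least half of the words satisfy $\|A^Tu\|^2\le8s$. Among these, take a maximal family $\mathcal U$ in which any two words differ in at least $s/2$ groups. At most $2^sq^{s/2}$ words differ from a given word in fewer than $s/2$ groups. Hence
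$$
|\mathcal U|\ge\frac{q^s/2}{2^sq^{s/2}}\ge\Big(\frac M{32s}\Big)^{s/2}. \tag{4}
$$

Let $g$ be the difference of two distinct members of $\mathcal U$. Then
$$
\|g\|^2\ge s,\qquad \|g\|_\infty\le2,\qquad \|g\|_1\le2s,\qquad \|A^Tg\|\le\sqrt{32s}\le R/4 .
$$
For any $x\in\mathbb R^D$, put $r=\|g-Ax\|_1$. Using $R\|x\|\le\|Ax\|_1\le2s+r$, we get
$$
s\le\langle g,g-Ax\rangle+\langle A^Tg,x\rangle\le2r+\frac{2s+r}4,
$$
and so $r\ge2s/9$.

The quotient of $\ell_1^M$ by the range of $A$ has dimension $k$. In it, the members of $\mathcal U$ are $2s/9$-separated and lie in the ball of radius $s$. Comparing volumes gives $|\mathcal U|\le10^k$.

Put $\Lambda=\log(M/(32s))\ge\log8>2$. By (4), $s\Lambda\le5k$. In particular $s\le5k/2$, so
$$
\log(eM/k)\le\Lambda+\log(80e)\le4\Lambda .
$$
Together with $s\Lambda\le5k$, this proves (3). ∎

Next we show that each layer pays for its diversity with a loss of signal that later layers cannot recover. Write $s_p(x)=\|\Phi^p(x)\|/\sqrt{M_p}$.

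**Lemma 6.** *Let $P\ge2$, and let Assumption 1 hold on any input set $\mathcal X$. Then $G(d)\le5s_2(x)\le5s_1(x)$ for every $x\in\mathcal X$.*

*Proof.* Fix $x$ and $p\ge2$, and put $h=\Phi^p(x)$ and $s=s_{p-1}$. By Cauchy–Schwarz, $0\le h_j\le s$, so $s_p\le s$. The deficits $\delta_j=s-h_j$ satisfy $\delta_j^2\le s\delta_j\le s^2-h_j^2$. Therefore
$$
d_p^2\le\frac{\|\delta\|^2}{M_p-1}\le2(s_{p-1}^2-s_p^2).
$$
Averaging also gives $s\bar\delta\le s^2-s_p^2\le2s(s-s_p)$. Thus $\bar\delta\le2(s-s_p)$, which holds trivially if $s=0$. Since $\delta\ge0$, we have $\|\delta\|\le M_p\bar\delta$, and hence $\operatorname{div}(h)=\operatorname{div}(\delta)\le M_p\bar\delta^2$. It follows that
$$
\frac{d_p}{\sqrt{M_p}}\le2(s_{p-1}-s_p).
$$
Sum both displayed inequalities over $p\ge3$, and use $d_2^2\le2s_2^2$ for $p=2$. The two terms of $G(d)$ are then at most $2s_2$ and $3s_2$. ∎

The third step is the construction. Its first layer is optimal for both $\alpha$ and $\beta$. It also encodes a freely chosen direction $\theta$, which will give the statistical lower bound.

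**Lemma 7.** *For every unit vector $\theta$ there is a first layer whose mean activation $\mu(x)$ satisfies, for all unit vectors $x$,*
$$
\operatorname{div}(\Phi^1(x))\ge(\alpha/32)^2,\qquad \mu(x)\ge c\beta,\qquad \mu(x)=\eta\big(|\theta^Tx|+e(x)\big).
$$
*Here $\eta\ge1/16$ does not depend on $x$, $|e(x)|\le\sqrt{2/D}$, and $e(\theta)\ge0$.*

*Proof.* First let $z\in\mathbb R^n$ have coordinate sum zero. Put $S=\|z_+\|_1=\|z_-\|_1$ and $T=\|z_+\|^2$. At most $n-1$ coordinates are positive, so $S^2\le(n-1)T$. Hence $V(z_+)=T-S^2/n\ge T/n$ and $\|z\|^2\le T+S^2\le nT$. This gives
$$
V(z_+)\ge\|z\|^2/n^2. \tag{5}
$$

Put $k_0=\min(k,D)$, $M_0=D+k_0$ and $\kappa_0=1+k_0/\log(eM_0/k_0)$. Partition the coordinates of $\mathbb R^{M_0}$ into $\lceil k_0/2\rceil$ blocks of size at most $4M_0/k_0$. Consider the vectors with sum zero on every block. If $k_0\ge2$, intersect this space with the subspace of Lemma 1 for $r=\lfloor k_0/2\rfloor$. The total codimension is at most $k_0$, so the result contains a subspace $E$ of dimension $D$.

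By (5) and superadditivity, and by Lemma 1 together with $\|z\|_1\ge\|z\|$, every $z\in E$ satisfies
$$
V(z_+)\ge\Big(\frac{k_0}{4M_0}\Big)^2\|z\|^2,\qquad 2\|z_+\|_1=\|z\|_1\ge c\sqrt{\kappa_0}\,\|z\|. \tag{6}
$$

Let $a$ be a vertex of the $D$-dimensional polytope $E\cap[-1,1]^{M_0}$. At least $D$ of its coordinates are $\pm1$, so $\|a\|_1\ge D$. Choose a linear isometry $Q:\mathbb R^D\to E$ with $Q\theta=a/\|a\|$, and put
$$
W_0=\tfrac12(Q+a\theta^T)=\tfrac12Q\big(I+\|a\|\theta\theta^T\big).
$$
The rows of $Q$ and of $a\theta^T$ have norm at most $1$, so the same holds for $W_0$. For a unit vector $x$, the vector $z=W_0x$ lies in $E$ and has $\|z\|\ge1/2$.

Form $W$ from $q=\lfloor M/M_0\rfloor$ copies of $W_0$, padded with zero rows. We have $q/M\ge1/(4D)$ and $k_0/M_0\ge k/(2M)$. By (6),
$$
\operatorname{div}(\Phi^1(x))\ge\frac qM V(z_+)\ge\frac{\alpha^2}{1024},\qquad
\mu(x)=\frac q{2M}\|z\|_1\ge\frac{c\sqrt{\kappa_0}}D .
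$$
If $k\le D$, then $\beta^2\le\kappa_0/D^2$. If $k>D$, then $\beta^2\le1/D\le2\kappa_0/D^2$. In both cases $\mu(x)\ge c\beta$.

Finally, put $\eta=q\|a\|_1/(4M)\ge1/16$. Then
$$
\frac{\mu(x)}\eta=\frac{\|Qx+(\theta^Tx)a\|_1}{\|a\|_1}.
$$
This differs from $|\theta^Tx|$ by at most $\|Qx\|_1/D\le\sqrt{2/D}$. At $x=\theta$ it is at least $1$, because $Q\theta$ is a positive multiple of $a$. ∎

**Lemma 8.** *Suppose a first layer has mean activation $\mu\ge b>0$ on a set $\mathcal X$, and $G(d)\le b/8$. For every $\omega\in[-\frac12,\frac12]$, it extends to a network with output $\omega\mu$ and with $\operatorname{div}(\Phi^p)\ge d_p^2$ on $\mathcal X$ for all $p\ge2$.*

*Proof.* Put $t_p=2d_p/b\le1/4$. We choose $\xi^p\in[0,1]^{M_p}$ such that
$$
\operatorname{div}(\xi^p)\ge t_p^2,\qquad 1-\bar\xi^p\le3t_p^2+t_p/\sqrt{M_p}.
$$
If $t_p\sqrt{M_p}\le1$, take $\xi^p=(1-t_p\sqrt{M_p},1,\dots,1)$. Otherwise let $\xi^p$ have $j=\lceil2t_p^2M_p\rceil$ zeros, with ones elsewhere. In that case $j\le3t_p^2M_p\le M_p/2$, and $\operatorname{div}(\xi^p)\ge j/(2M_p)\ge t_p^2$.

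Let $\pi_p=\prod_{i=2}^p\bar\xi^i$, with $\pi_1=1$. The bound on $G(d)$ gives $\pi_p\ge1-\frac3{16}-\frac14\ge\frac12$. Set $W^p=\xi^p\mathbf 1^T/M_{p-1}$. Then $\Phi^p(x)=\pi_{p-1}\mu(x)\xi^p$, whose diversity is at least $b^2t_p^2/4=d_p^2$. The output weights $v=\omega\mathbf 1/(\pi_PM_P)$ are admissible and give $f=\omega\mu$. ∎

We can now describe the attainable profiles.

**Theorem 1.** *There are universal constants $c_0,C_0>0$ such that, with*
$$
\Gamma(d)=\frac{d_1}\alpha+\frac{G(d)}\beta ,
$$
*every attainable profile has $\Gamma(d)\le C_0$, and every profile with $\Gamma(d)\le c_0$ is attainable. In the second case, for each unit vector $\theta$, the class $\mathcal F(d)$ contains functions $\pm f_\theta$ with*
$$
\sup_{\|x\|=1}\Big|f_\theta(x)-\frac{|\theta^Tx|}{32}\Big|\le\frac1{32}\sqrt{\frac2D},\qquad f_\theta(\theta)\ge\frac1{32}. \tag{7}
$$

*Proof.* Let $d$ be attainable. Lemma 4 gives $d_1\le3\alpha$. If $P\ge2$, let $\nu_m$ be the norm of the $m$th column of $W^2$, divided by $\sqrt{M_2}$. Then $\sum_m\nu_m^2\le1/M$, so $\sum_m\nu_m\le1$. By the triangle inequality,
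$$
s_2(x)\le\sum_m\nu_m|w_m^Tx| .
$$
Lemma 5, applied to the rows $M\nu_mw_m$, gives a unit vector with $s_2(x)\le102\beta$. Lemma 6 then gives $G(d)\le510\beta$.

Conversely, if $c_0$ is small enough and $\Gamma(d)\le c_0$, apply Lemma 8 to the first layer of Lemma 7, with $\omega=\pm1/(32\eta)$. ∎

Substituting particular profiles answers the question about width and depth.

**Corollary 1.** *Let all widths equal $M=D+k$. Up to universal constants, the largest diversity that can be guaranteed on the sphere is as follows.*

| Diversity required in | Largest value |
|---|---|
| the first layer | $\alpha^2=\dfrac{k^2}{DM^2}$ |
| the last layer, for any $P\ge2$ | $\beta^2=\dfrac{1+k/\log(eM/k)}{MD}$ |
| every layer, for $P\ge2$ | $\min\{\alpha^2,\ \beta^2/P,\ M\beta^2/P^2\}$ |

Width therefore stops helping, up to constants, at $M=2D$. The benefit of a second layer is
$$
\frac{\beta^2}{\alpha^2}=\frac M{k^2}+\frac{M/k}{\log(eM/k)} .
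$$
This has order $D$ at $k=1$, and stays bounded exactly when $M/k$ does.

The constant in Lemma 4 is within a factor $4$ of optimal whenever $k$ divides $D$. Indeed, take as rows the unit vertices of $k$ mutually orthogonal regular simplices of dimension $D/k$. Then $\|Wx\|^2=M/D$ on the sphere, and (5) gives diversity at least $k^2/(DM(M-1))$.

We now turn to generalization.

**Theorem 2.** *Let $\Gamma(d)\le c_0$ and $D\ge128\sqrt N$. For the squared loss,*
$$
\frac{2^{-17}}{\sqrt N}\le\mathcal E_N(\mathcal F(d))\le C\sqrt{\frac PN}.
$$
*In particular, this holds for $d=(c_0/C_0)d'$ whenever $d'$ is attainable.*

*Proof.* The weight matrices have Frobenius norms at most $\sqrt{M_1},\sqrt{M_2/M_1},\dots,1/\sqrt{M_P}$, and the loss is $2$-Lipschitz on the relevant range. Symmetrization, contraction and Lemma 2 give the upper bound for empirical risk minimization.

For the lower bound we use Assouad's method [16]. Put $n=\lceil\sqrt N\rceil$, so that $D\ge64n$, and take orthonormal vectors $e_0,\dots,e_n$. For $\epsilon\in\{-1,1\}^n$, define
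$$
x_j=\frac{e_0+e_j}{\sqrt2},\qquad \theta_\epsilon=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt n}\sum_{j=1}^n\epsilon_je_j\Big),\qquad \gamma=\frac1{64\sqrt n}.
$$
Under $\mathcal Q_\epsilon$, the input is uniform on $x_1,\dots,x_n$, and the label is $\pm1$ with conditional mean
$$
g_\epsilon(x_j)=\frac{|\theta_\epsilon^Tx_j|}{32}=\frac1{64}+\gamma\epsilon_j .
$$
By (7),
$$
\inf_{f\in\mathcal F(d)}L(f)-L(g_\epsilon)\le\frac1{1024D}\le\frac{\gamma^2}{16}. \tag{8}
$$

If two sign vectors differ in one coordinate, (2) bounds the divergence between their sample laws by $5\gamma^2N/n\le5/4096$. Their total variation distance is therefore at most $1/2$. For uniformly random $\epsilon$, any estimate of $\epsilon_j$ is thus wrong with probability at least $1/4$.

Apply this to the sign of $\hat f(x_j)-1/64$. A wrong sign forces $|\hat f(x_j)-g_\epsilon(x_j)|\ge\gamma$. Hence some $\epsilon$ has $\mathbb EL(\hat f)-L(g_\epsilon)\ge\gamma^2/8$. Subtracting (8) leaves $\gamma^2/16\ge2^{-17}/\sqrt N$. ∎

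The upper bound does not use diversity. Thus, at a constant fraction of any attainable profile, no analysis and no algorithm can improve the diversity-free guarantee by more than a factor $O(\sqrt P)$. In this range, the layerwise corrections in Theorem 4 of [12] cannot be strengthened to a fixed factor per layer.

### Connection to prior studies

The bounds of [12] build on the analysis of weight diversity by Xie et al. [17]. Both are upper bounds. Lower bounds are known for ridge combinations without a diversity constraint [11] and for sparsely activated networks [14]. The testing argument in Theorem 2 is standard. What is new there is that the hard functions can be realized at any depth, with every layer diverse on every input, using as few as $D+1$ first-layer units. We know of no earlier determination of the attainable profiles. The telescoping in Lemma 6 is related to the observation in [7] that a deep norm-bounded network with large output has a layer of nearly rank one.

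The vertex estimate inside Lemma 4 is a non-sharp bound for the covering problem of Böröczky and Wintsche [2], and we claim no novelty for its order. The orthogonal simplices come from that problem. Ivanov [8] proves the sharp bound for $M=2D$, and Ball and Prodromou [1] treat a symmetric analogue. Our potential function is a deterministic substitute for a walk on the faces of a polytope, as in [15].

For matrices with orthonormal columns and $M\le2D$, Lemma 5 is the Garnaev–Gluskin lower bound [6]. That bound compares $\|Ax\|_1$ with $\|Ax\|$, which under our constraint can be much larger than $\|x\|$. We adapt the quotient-space packing argument of Foucart et al. [4], adding the selection of words for which $A^Tu$ is small. The matrix $Q$ in Lemma 7, repeated as there, shows that the resulting order is sharp for every $k$. For related zonotope problems with $D+1$ generators or with many generators, see [9].

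## 4 Extensions

We now change the loss, the input set and the activation in turn.

### 4.1 Binary classification

For the hinge loss $l(t,y)=(1-yt)_+$ with $y=\pm1$, no condition on the dimension is needed.

**Theorem 3.** *If $\Gamma(d)\le c_0$, then $\mathcal E_N(\mathcal F(d))\ge2^{-13}/\sqrt N$ for every $N$.*

*Proof.* Let the input be a fixed unit vector $\theta$. Let the label have mean $\pm\gamma$, where $\gamma=1/(128\sqrt N)$. By (2), the two sample laws are within total variation distance $1/64$.

Clipping a prediction to $[-1,1]$ does not increase its loss, and on this interval the loss is $1-yt$. The expected risk of any learner, averaged over the two laws, is therefore at least $1-\gamma/64$. By (7), under each law one of $\pm f_\theta$ has risk at most $1-\gamma/32$. The difference is $\gamma/64$. ∎

### 4.2 Arbitrary input sets

In their experiments, the authors of [12] estimate the minimal diversity on the training set. For a nonempty compact set $\mathcal X\subseteq S^{D-1}$, define
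$$
\lambda=\max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma\le1}\ \min_{x\in\mathcal X}x^T\Sigma x\in[1/D,1].
$$
Once the first layer is moderately wide, $\sqrt\lambda$ replaces both $\alpha$ and $\beta$. Here we allow $M\le D$.

**Theorem 4.** *Every profile attainable on $\mathcal X$ satisfies $d_1+G(d)\le7\sqrt\lambda$. Conversely, suppose that $M\ge C\min\{D,\log(2|\mathcal X|)\}$ and $d_1+G(d)\le c\sqrt\lambda$. Then $d$ is attainable, and on every sample $x_1,\dots,x_N\in\mathcal X$,*
$$
\mathcal R_N(\mathcal F(d))\ge\frac1{14\sqrt N}.
$$

*Proof.* Taking $\Sigma=W^TW/M$ gives $x\in\mathcal X$ with $s_1(x)^2\le\lambda$. Hence $d_1\le\sqrt{2\lambda}$, and $G(d)\le5\sqrt\lambda$ by Lemma 6.

For the converse, let $\Sigma=\sum_i\lambda_iu_iu_i^T$ be the spectral decomposition of a maximizer. Let $w=\sum_i\pm\sqrt{\lambda_i}\,u_i$, with independent uniform signs. Then $\|w\|\le1$. For $x\in\mathcal X$, the variable $w^Tx$ is symmetric, has variance at least $\lambda$, and has fourth moment at most three times its squared variance. By the Paley–Zygmund inequality, each of the events $\pm w^Tx\ge\sqrt{\lambda/2}$ has probability at least $1/24$.

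Draw $\lfloor M/2\rfloor$ independent copies of $w$. With positive probability, all these events have empirical frequency at least $1/48$. For $M\ge CD$ this follows from the Vapnik–Chervonenkis theorem for half-spaces. For $M\ge C\log(2|\mathcal X|)$ it follows from Hoeffding's inequality and a union bound.

Fix such rows, and set all remaining rows equal to an arbitrary $\theta$ with $\|\theta\|\le1$. At each $x\in\mathcal X$, at least $M/144$ activations vanish and at least $M/144$ are at least $\sqrt{\lambda/2}$. Thus both $\mu(x)$ and $\sqrt{\operatorname{div}(\Phi^1(x))}$ are at least $\sqrt{\lambda/2}/144$. By Lemma 8 with $\omega=1/2$, the class $\mathcal F(d)$ contains
$$
f_0(x)+\eta\,(\theta^Tx)_+\qquad\text{for all }\|\theta\|\le1,
$$
where $f_0$ and $\eta\ge1/4$ do not depend on $\theta$.

Put $T(\sigma)=\sup_{\|\theta\|\le1}\sum_i\sigma_i(\theta^Tx_i)_+$ and $S=\sum_i\sigma_ix_i$. The identity $t=t_+-(-t)_+$ gives $T(\sigma)+T(-\sigma)\ge\|S\|$. Since $\mathbb E\|S\|^2=N$ and $\mathbb E\|S\|^4\le3N^2$, Hölder's inequality gives $\mathbb E\|S\|\ge\sqrt{N/3}$. Therefore
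$$
\mathcal R_N(\mathcal F(d))\ge\frac{\eta\,\mathbb ET}{N}\ge\frac1{8\sqrt{3N}}\ge\frac1{14\sqrt N}.\qquad∎
$$

On a training set, logarithmic width and one hidden layer thus already give the largest diversity, up to a constant.

### 4.3 Other activations

Saturating activations can have constant diversity on the whole sphere. One might therefore improve (1) by changing the activation and taking $B$ to be its true range. The next theorem gives the limit of this improvement.

**Theorem 5.** *Let $M=D+k$ with $k\ge1$, and let $\|w_m\|\le r$. Let $\rho$ be continuous and nondecreasing, with $0\le\rho\le B$ on $[-r,r]$. Then*
$$
\min_{\|x\|=1}\operatorname{div}(\rho(Wx))\le\frac{B^2(k+1)}{4(M-1)} .
$$
*Suppose that $\rho$ has limits $0$ and $B$ at $-\infty$ and $+\infty$. If $k$ is odd, the supremum of the left side over all $W$ equals the right side. If $k$ is even, it is at least $B^2k/(4(M-1))$.*

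*Proof.* Normalize $B=1$. Replacing $\rho(t)$ by $1-\rho(-t)$ and $W$ by $-W$ preserves diversity, so we may assume $\rho(0)\le1/2$. If $W$ has a nontrivial kernel, the minimum is zero. Otherwise $K$ contains no line, and so has a vertex $x_0\ne0$. Fix $D$ rows with $w_m^Tx_0=1$, and put $t=1/\|x_0\|\le r$.

Suppose $\rho(t)\le1/2$. At the unit vector $tx_0$, these $D$ activations equal $\rho(t)$ and the other $k$ lie in $[0,\rho(t)]$. Thus $V\le k/4$.

Suppose instead that $\rho(t)>1/2$. Choose $s\in[0,t)$ with $\rho(s)=1/2$. The point $sx_0$ lies inside the unit ball. Move from it to the sphere in a direction orthogonal to $D-1$ of the fixed rows. At the resulting point, $D-1$ activations equal $1/2$ and the other $k+1$ are within $1/2$ of that value. Thus $V\le(k+1)/4$.

For the lower bound, take as rows the points of Lemma 3 with $j=\lfloor(k+1)/2\rfloor$, adding a zero row if necessary. The $j$th largest of the numbers $w_m^Tx$ is continuous and positive on the sphere, so it is at least some $\gamma>0$. Applying this to $x$ and $-x$ gives $j$ values at least $\gamma$ and $j$ values at most $-\gamma$.

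Multiply all rows by $r$ and pair these units. By superadditivity,
$$
V\ge\frac j2\big(\rho(r\gamma)-\rho(-r\gamma)\big)^2
$$
on the whole sphere. The right side tends to $j/2$ as $r\to\infty$. ∎

## 5 Discussion and open problems

Under fixed norm bounds, the diversity of a ReLU network is limited by the geometry of its first layer, and all later layers draw on one common budget. A constant fraction of any attainable profile is compatible with the usual $N^{-1/2}$ lower bound. Moreover, the layers in Lemma 8 have rank one. Their units are all multiples of a single feature, so this measure of diversity can be within a constant of its maximum in a completely redundant layer.

Our results concern what an architecture can attain. They give a ceiling for every training procedure under the same norm bounds, but do not determine what SGD reaches. They also require the absence of biases, since constant units would satisfy Assumption 1 without depending on the input.

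The constants in Theorem 1 are far apart, and Theorem 2 does not cover profiles within a constant factor of the boundary.

**Open Problem 1.** Is there an attainable profile, for some depth $P$, whose minimax error is smaller than the diversity-free one by a factor exponential in $P$, with $D$ and $N$ polynomial in $P$? By Theorem 2, in high dimension it must lie within a constant factor of the boundary.

On the sphere, the second layer helps only in the narrow regime, which Theorem 4 leaves open for other input sets.

**Open Problem 2.** Which geometric quantities of $\mathcal X$ replace $\alpha$ and $\beta$ below the width threshold of Theorem 4?
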